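# LRX on a ring: a short proof of the diameter bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cayley graph of $S_n$ generated by the two cyclic shifts and the exchange of the first two entries. Chervov et al. proved that its diameter lies between $n(n-1)/2-n/2-1$ and $n(n-1)/2+3n$. We give a short self-contained proof, which also lowers the upper bound to $n(n-1)/2+2n-1$. The idea is to draw a permutation as $n$ tokens on a ring of $n-1$ cells. There a token can be moved without disturbing any other, and a greedy rule sorts. In a supplement, the same picture gives a short proof of the lower bound $n(n-1)/2$ announced by Antiufeev.

## 1. Introduction

### 1.1. Broader context

Finding a path in a Cayley graph of $S_n$ means sorting a list with a prescribed set of moves. The diameter is the cost of the worst list. A natural strategy is to carry each entry to its place. The difficulty in analysing it is that carrying one entry usually displaces others, including those already sorted. For the graph studied here, a change of coordinates removes this difficulty.

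### 1.2. Present case study: the LRX Cayley graph

Write a permutation as a list $s=(s_0,\dots,s_{n-1})$ of the numbers $0,\dots,n-1$, and let $e=(0,1,\dots,n-1)$. The generators are

$$
Ls=(s_1,\dots,s_{n-1},s_0),\qquad R=L^{-1},\qquad Xs=(s_1,s_0,s_2,\dots,s_{n-1}).
$$

Let $D_n$ be the diameter of the resulting graph. By vertex-transitivity it is the largest distance from a permutation to $e$. The conjecture recorded in [8] is that $D_n=n(n-1)/2$ for $n\ge4$. We do not settle it.

### 1.3. Mathematical contributions

**Theorem.** *For every $n\ge 2$,*

$$
\frac{n(n-1)}2-\frac n2-1\;\le\;D_n\;\le\;\frac{n(n-1)}2+2n-1 .
$$

This contains both bounds of Chervov et al. [5]. Since $D_2=1$, we assume $n\ge3$ from now on.

**Upper bound.** This is the main simplification. The algorithm in [5] splits the permutation into cycles and expands them into adjacent transpositions. It maintains a counter that decides when a transposition must be replaced by a shift. Its analysis accounts for displaced entries and for travel between cycles. On the ring of $n-1$ cells no entry is ever displaced, and we need no cycle decomposition, counter or exceptional move.

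**Lower bound.** We keep the idea of [5] of following the cyclic order of triples. We replace their parity count and their description of the exchanged pairs by one remark: the pairs that are never exchanged form a triangle-free graph.

**The long element.** Section 4 proves $D_n\ge n(n-1)/2$ for $n\ge5$. It is not used in the proof of the Theorem.

### 1.4. Review: earlier results and related techniques

**Diameter estimates.** The order $n^2$ appears in Babai, Kantor and Lubotzky [4], and the leading term $n^2/2$ is determined in [5]. Antiufeev's preprint [2] gives the lower bound $n(n-1)/2$ through an analysis of words that reverse two halves of the circle. Our argument in Section 4 is independent of that analysis.

**Circular sorting.** If shifts cost nothing, the worst case requires exactly $\lfloor (n-1)^2/4\rfloor$ exchanges. This was proved by Adin, Alon and Roichman [1] and, as reported in [2], earlier by Zubov [11]. The count of exchanges in Proposition 3.1 is the lower half of this result. We derive it from Mantel's theorem [7], whose standard proof we include.

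**Borrowed ideas.** Choosing a rotation of the target with small total displacement is the minimization step of [5]. The ring of $n-1$ cells reflects the familiar fact that $LX$ is an $(n-1)$-cycle, used for example in [9]. Making one tour and interrupting it to deliver items is a standard device in robot-arm routing [3, 10]. The cost of escaping from an invariant interval, used in Section 4, occurs for a line in the olympiad problem [6].

## 2. Pathfinding as moving tokens on a ring

Put $m=n-1$ and regard $\mathbb Z_m$ as a ring of cells. Let $|x|$ be the distance from $x$ to $0$ along the ring, so that

$$
\sum_{x\in\mathbb Z_m}|x|=\sum_{i=0}^{m-1}\min(i,m-i)=\lfloor m^2/4\rfloor. \tag{1}
$$

We call the entries of a permutation *tokens*. For a permutation $s$ and a cell $c$, the *layout* $[s,c]$ is the following placement of tokens:

$$
\begin{array}{c|ccccc}
\text{cell} & c & c+1 & c+2 & \cdots & c+m-1\\ \hline
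\text{tokens} & \{s_0,s_1\} & s_2 & s_3 & \cdots & s_m
\end{array}
$$

The cell $c$ is *crowded*, and its two tokens are unordered. Thus $[Xs,c]=[s,c]$, and a layout determines $s$ up to an application of $X$.

A *step* moves one token from the crowded cell to a neighbouring cell, which becomes the crowded one. **All other tokens stay where they are.** Reading the ring from the new crowded cell gives Table 1.

| Step from $[s,c]$ | New layout |
|---|---|
| $s_1$ moves to $c+1$ | $[Ls,\;c+1]$ |
| $s_0$ moves to $c-1$ | $[Rs,\;c-1]$ |
| $s_0$ moves to $c+1$ | $[LXs,\;c+1]$ |
| $s_1$ moves to $c-1$ | $[RXs,\;c-1]$ |

*Table 1. Dictionary between steps and generators.*

Each step costs at most two generators, and at most one more $X$ is needed at the end. This proves the following.

**Proposition 2.1.** *If $k$ steps lead from $[s,0]$ to $[e,g]$ for some cell $g$, then the distance from $s$ to $e$ is at most $2k+1$.*

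## 3. Bounds on the diameter

### 3.1. Lower bound on the diameter

Let $\ell_n=(1,0,n-1,n-2,\dots,2)$, the conjecturally longest element of [5]. It is a cyclic shift of the reversal of $e$.

**Proposition 3.1.** *Every path from $\ell_n$ to $e$ uses $X$ at least $\binom n2-\lfloor n^2/4\rfloor$ times. Consequently $D_n\ge n(n-1)/2-n/2-1$.*

*Proof.* Join two tokens by an edge if the path never exchanges them with each other. Every triple of tokens has opposite cyclic orders in $\ell_n$ and in $e$. Its cyclic order changes only when two of its members are exchanged. Hence the graph has no triangle.

Take a vertex of maximum degree $d$. No two of its neighbours are adjacent, so every edge meets one of the other $n-d$ vertices. There are therefore at most $d(n-d)\le\lfloor n^2/4\rfloor$ edges, which proves the first assertion.

A shortest path never uses $X$ twice in a row, so its length is at least

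$$
2\left(\binom n2-\frac{n^2}4\right)-1=\frac{n(n-1)}2-\frac n2-1.\qquad\square
$$

### 3.2. Upper bound on the diameter and the algorithm

**Proposition 3.2.** *Every permutation $s$ is at distance at most $n(n-1)/2+2n-1$ from $e$.*

*Proof.* Start from the layout $[s,0]$.

**Choice of the target.** For $g\in\mathbb Z_m$, call the cell of a token in $[e,g]$ its *home*. Let $\Delta_g$ be the sum of the initial distances of the $n$ tokens to their homes. As $g$ runs over the ring, so does the home of each token. By (1), the average of $\Delta_g$ is at most $nm/4$. Fix $g$ with $\Delta_g\le nm/4$.

**The algorithm.** Each cell is the home of exactly one nonzero token, its *owner*. Give token $0$ a fixed route: a shortest path to its home, followed by one full lap of the ring. Repeat the following rule.

> **(a)** If the crowded cell contains a nonzero token that is not at home, move such a token one cell closer to its home.
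>
> **(b)** Otherwise the two tokens in the crowded cell must be its owner and token $0$. Move token $0$ one cell along its route, or stop if the route is finished.

**Correctness and complexity estimation.** Nonzero tokens only move closer to their homes, and the route of token $0$ exceeds its initial distance from home by $m$. So the algorithm stops after at most $\Delta_g+m$ steps, with token $0$ at home.

During its lap, token $0$ leaves every cell. By (b), it does so only when the owner of that cell is present, and an owner at home never moves again. The final layout is therefore $[e,g]$. By Proposition 2.1, the distance from $s$ to $e$ is at most

$$
2\left(\frac{nm}4+m\right)+1=\frac{n(n-1)}2+2n-1.\qquad\square
$$

Propositions 3.1 and 3.2 prove the Theorem.

## 4. Supplementary: the long element

Proposition 3.1 counts the exchanges needed to sort $\ell_n$. The ring also lets us count the shifts, and the two counts add up to the conjectured diameter.

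**Proposition 4.1.** *For $n\ge5$, every path from $\ell_n$ to $e$ uses at least $\lfloor n^2/4\rfloor$ shifts. Hence, by Proposition 3.1, $D_n\ge n(n-1)/2$.*

*Proof.* By Table 1, each shift is one step, while $X$ does not change the layout. A path with $k$ shifts thus gives $k$ steps from $[\ell_n,0]$ to some $[e,g]$.

Token $t\ge1$ starts in cell $1-t$ and has home $g+t-1$. Token $0$ starts in cell $0$ and has home $g$. So cell $0$ is initially crowded, and every token starting in cell $x$ has home $g-x$. We use only this description. Reflecting the ring replaces $g$ by $-g$ in it, so we may assume $0\le g\le m/2$.

Define the *loss* of a step as $1$ plus the change in the moved token's distance to its home. Losses are nonnegative. If $\Lambda$ is their sum, then

$$
k=\Delta_g+\Lambda=g+\Sigma+\Lambda,\qquad\text{where }\ \Sigma=\sum_{x\in\mathbb Z_m}|g-2x|. \tag{2}
$$

**Forced losses.** Put $h=\lceil m/2\rceil$. For each $j\ge0$ with $g+2j<h$, consider the arc $J=\{-j,\dots,g+j\}$. It is invariant under $x\mapsto g-x$ and omits at least $m-h\ge2$ cells. The cells $-j-1$ and $g+j+1$ are therefore distinct and outside $J$. Their tokens must trade places, so the crowded cell must leave $J$ at some time.

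Consider the first step at which it does. All earlier steps were inside $J$, so the moved token started in $J$ and has its home there. Its distance to home changes from some $b\le g+2j<m/2$ to $\min(b+1,m-b-1)$. The loss is

$$
\min(2,m-2b)\ \ge\ \min\bigl(2,\;m-2(g+2j)\bigr).
$$

Different $j$ give different steps, since this step starts at an end of $J$, which lies in none of the smaller arcs.

**Odd $m$.** Here $m=2h-1$, so the loss for $j$ is at least $\min(2,h-g-2j)$. Summing over $j$ gives $\Lambda\ge h-g$. Also $g-2x$ runs over all cells, so $\Sigma=\lfloor m^2/4\rfloor$ by (1).

**Even $m$.** Here $m=2h$ and each forced loss equals $2$, so $\Lambda\ge2\lceil (h-g)/2\rceil$. Now $g-2x$ runs twice over the cells with the parity of $g$. By (1) for $\mathbb Z_h$ and $\mathbb Z_m$, the sum of $|y|$ is $2\lfloor h^2/4\rfloor$ over even cells and $h^2-2\lfloor h^2/4\rfloor$ over odd cells. Hence $\Sigma\ge h^2$ unless $g$ is even and $h$ is odd. In that case $\Sigma=h^2-1$ and $\Lambda\ge h-g+1$.

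In every case $\Sigma+\Lambda\ge\lfloor m^2/4\rfloor+h-g$. By (2),

$$
k\ge\lfloor m^2/4\rfloor+\lceil m/2\rceil=\lfloor n^2/4\rfloor.\qquad\square
$$
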